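# Consistency and Error Rates of hv-Block Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hv-block cross-validation, a model selection rule for dependent data that discards $h$ observations on each side of every validation block. Racine proposed it in 2000 as a consistent rule for linear regression. Zheng showed in 2019 that the argument is flawed and left consistency open. We settle the question. When the validation block covers a non-vanishing fraction of the $n$ observations and the training size $m$ diverges, the rule is consistent if and only if $m/n\to0$, whatever the gap. This requires a nonsingular long-run covariance, and we give a counterexample without it. For bounded $\varphi$-mixing data we then determine, up to constants, how the tuning limits the logarithms of the confidence level and of the number of candidate models. The best tuning has worst-case error probability $\exp(-\Theta(n^{1/5}))$, while a gap proportional to $n$ gives only a polynomial rate. Finally, we show that a circular version of the rule achieves $\exp(-\Omega(\sqrt n))$.

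## 1 Introduction

**Cross-validation with dependent data.** Cross-validation compares models by fitting them on one part of a sample and testing them on another. It is *consistent* if it selects the smallest correct model with probability tending to one. For linear regression with independent errors, Shao [1] showed that leave-one-out is inconsistent. He also showed that consistency is restored when the training fraction tends to zero, provided the splits are random or form a balanced incomplete block design. Yang [2] extended this analysis to the comparison of general regression procedures (see [3] for a survey).

In a time series, training points carry information about neighbouring test points. Burman, Chow and Nolan [4] therefore discard $h$ observations on either side of each test point. Racine [5] combined their gaps with Shao's large validation sets, and called the result *hv-block cross-validation*.

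**The consistency question.** Racine's case for consistency rests on the claim that the sliding validation blocks form a balanced design. Zheng [6] showed that they do not, and stated consistency as an open question. Other justifications of cross-validation for time series, such as [7], concern the estimation of prediction error, which does not decide between two correct nested models.

The imbalance is severe: with nominal training size $m$, only the first and last $m+h$ observations are ever used for training. In Shao's proof, averaging over splits turns the cost of a useless variable into a deterministic penalty. Here the training sets overlap so much that this cost can remain random in the limit. We instead bound the probability that it is small.

**Contributions and structure of the paper.** After defining the rule (Section 2), we characterize its consistency in fixed dimension and show that a nondegeneracy hypothesis is needed (Section 3). We then prove matching upper and lower finite-sample bounds in terms of the gap, the training size, the number of models and the confidence (Section 4). In Section 5 we analyze a circular variant whose guarantee exceeds what these lower bounds allow for the original rule. The counterexample and the lower bound are proved in the appendices.

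## 2 Overview of the problem

Let $Z_t=(x_t,y_t)\in\mathbb R^p\times\mathbb R$ for $t\in\mathbb Z$. We observe $Z_1,\dots,Z_n$. A *model* is a set $\alpha$ of coordinates of $x$. The following hypotheses hold throughout:

1. $(Z_t)$ is strictly stationary, and $\Sigma=\mathbb E[x_tx_t^\top]$ is finite;
2. $y_t=x_t^\top\beta+e_t$ with $\mathbb E[x_te_t]=0$;
3. the finite family $\mathcal M$ of candidate models contains the support $\alpha^*$ of $\beta$.

The errors may be serially correlated and heteroskedastic, and $x_t$ may contain lagged responses. We write $\langle f\rangle_I$ for the average of $f(Z_t)$ over $t\in I$.

**Definition 1 (hv-block cross-validation).** Fix a validation size $n_v\ge1$ (equal to $2v+1$ in [5]) and a gap $h\ge0$. Put $m=n-n_v-2h\ge1$ and $N=m+2h$. For $r=0,\dots,N$ let
$$V_r=\{r+1,\dots,r+n_v\},\qquad T_r=\{1\le t\le n:\ t\le r-h\ \text{ or }\ t>r+n_v+h\}.$$
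Let $\hat\beta_{\alpha,r}$ be any least squares fit on $T_r$ supported on $\alpha$. The rule selects a minimizer over $\mathcal M$ of
$$\mathrm{CV}(\alpha)=\sum_{r=0}^N\big\langle(y-x^\top\hat\beta_{\alpha,r})^2\big\rangle_{V_r}.$$

The *error event* $\mathcal E$ is that $\mathrm{CV}(\alpha)\le\mathrm{CV}(\alpha^*)$ for some $\alpha\in\mathcal M\setminus\{\alpha^*\}$. All our negative results hold with strict inequality, so tie-breaking plays no role.

Each $T_r$ is a prefix of the sample together with a suffix. Its size $m_r$ equals $m$ for the $m+1$ *inner* splits $h\le r\le h+m$. In the $2h$ *outer* splits one piece is empty, and $m_r$ takes each of the values $m+1,\dots,m+h$ twice. Set
$$L=1+\log(1+h/m).$$
The sum of $1/m_r$ over the outer splits lies between $L-1$ and $2(L-1)$, and
$$L\le\sum_r\frac1{m_r}\le2L,\qquad\sum_r\frac1{m_r^2}\le\frac4m,\qquad Lm\le N.\tag{1}$$

The finite-sample results use the following measure of dependence.

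**Definition 2 ($\varphi$-mixing coefficients).** For $k\ge1$, $\varphi(k)$ is the supremum of $|\mathbb P(B\mid A)-\mathbb P(B)|$ over $A\in\sigma(Z_t:t\le0)$ with $\mathbb P(A)>0$ and $B\in\sigma(Z_t:t\ge k)$.

Thus the conditional law of $(Z_t)_{t\ge k}$ given $(Z_t)_{t\le0}$ is almost surely within $\varphi(k)$ of its unconditional law in total variation. We need a known Hoeffding-type inequality, and include the short proof of the form we use.

**Theorem 1 (see [8, 9]).** *Let $\Phi=1+\sum_{k\ge1}\varphi(k)<\infty$, $|f|\le1$ and $\mathbb Ef(Z_1)=0$. For every $a\in\mathbb R^n$,*
$$\mathbb E\exp\Big(\sum_ta_tf(Z_t)\Big)\le\exp(8\Phi^2|a|^2).$$

*Proof.* With $\varphi(0)=1$, the $i$-th increment of the Doob martingale of the sum is bounded by $c_i=4\sum_{k\ge0}\varphi(k)|a_{i+k}|$. Young's inequality gives $\sum_ic_i^2\le16\Phi^2|a|^2$. Apply Hoeffding's lemma to each increment. ∎

We always take $n_v$ to be at least a constant fraction of $n$. This covers both Shao's regime $n_v/n\to1$ and Racine's choice of $m=o(n)$ with $h\sim\gamma n$, $\gamma<1/2$. The positive constants $c,C$ may change from line to line.

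## 3 Block Cross-Validation in the Fixed-Dimension Case

**Consistency analysis.** In this section the process and $\mathcal M$ are fixed, while $h$ and $n_v$ vary with $n$. Let $S_k=\sum_{t=1}^kx_te_t$.

**Theorem 2 (Consistency).** *Suppose that*

1. *$(Z_t)$ is ergodic and $\Sigma$ is nonsingular;*
2. *$\sup_k\mathbb E|S_k|^2/k<\infty$;*
3. *$(S_{\lfloor ks\rfloor}/\sqrt k)_{s\in[0,1]}$ converges in law to a Brownian motion with nonsingular covariance $\Omega$.*

*Let $m\to\infty$ and $\liminf n_v/n>0$. If $m/n\to0$, then $\mathbb P(\mathcal E)\to0$. The converse holds whenever $\mathcal M$ contains a strict superset of $\alpha^*$.*

The proof rests on a deterministic comparison of two models on one split. Fix $\alpha\ne\alpha^*$, put $J=\alpha\cup\alpha^*$, and write $\mathrm{CV}(\alpha)-\mathrm{CV}(\alpha^*)=\sum_rD_r$, with one term per split. For a set $I$ of times define
$$g_I=\|\langle x_Jx_J^\top\rangle_I-\Sigma_J\|,\qquad s_I=|\langle x_Je\rangle_I|,\qquad s_I^*=|\langle x_{\alpha^*}e\rangle_I|.$$
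When $\alpha\supsetneq\alpha^*$, let $z=x_{\alpha^*}$ and let $w$ be $x_{\alpha\setminus\alpha^*}$ minus its $L^2$ projection on $z$. Let $\xi_t$ be the first coordinate of $w_te_t$, and put
$$u_r=\langle\xi\rangle_{T_r},\qquad U=\sum_ru_r^2.$$
The variable $U$ is the random cost of the useless variable.

**Proposition 1.** *Suppose $\kappa I\preceq\Sigma_J\preceq\kappa^{-1}I$ and $|\beta_j|\ge\kappa$ for $j\in\alpha^*$. There are $\eta,c,C>0$, depending only on $\kappa$, such that the following holds whenever $g_{T_r},g_{V_r},s_{T_r},s_{V_r}\le\eta$. If $\alpha\not\supseteq\alpha^*$, then $D_r\ge c$. If $\alpha\supsetneq\alpha^*$, then*
$$D_r\ge c\,u_r^2-C\Big[s_{V_r}^2+(g_{T_r}^2+g_{V_r}^2)(s^*_{T_r})^2\Big].\tag{2}$$

*Proof.* We drop the index $r$. A fit $\beta+\theta$ supported on $J$ has validation loss
$$\langle e^2\rangle_V+\theta^\top\langle xx^\top\rangle_V\,\theta-2\theta^\top\langle xe\rangle_V.$$
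For $\alpha^*$ we have $|\theta|\le2\eta/\kappa$, so the loss exceeds $\langle e^2\rangle_V$ by at most $C\eta^2$. If $\alpha\not\supseteq\alpha^*$, then $|\theta|\ge\kappa$, and the excess is at least $|\theta|(\kappa|\theta|/2-2\eta)\ge\kappa^3/4$ for small $\eta$. This proves the first claim.

Now let $\alpha\supsetneq\alpha^*$. The change of variables $x_J\mapsto(z,w)$ has bounded condition number, and $\mathbb E[wz^\top]=0$. Put
$$\theta=\langle zz^\top\rangle_T^{-1}\langle ze\rangle_T,\qquad\Gamma=\langle wz^\top\rangle_T\langle zz^\top\rangle_T^{-1},\qquad\tilde w=w-\Gamma z.$$
The residual of the smaller model is $e-z^\top\theta$. Since $\tilde w$ is orthogonal to $z$ on $T$, the larger model adds $b^\top\tilde w$ to the prediction, where
$$b=\langle\tilde w\tilde w^\top\rangle_T^{-1}\big(\langle we\rangle_T-\Gamma\langle ze\rangle_T\big).$$
Therefore
$$D=b^\top\langle\tilde w\tilde w^\top\rangle_V\,b-2b^\top q,\qquad q=\langle\tilde we\rangle_V-\langle\tilde wz^\top\rangle_V\,\theta.\tag{3}$$
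We have $\|\Gamma\|\le Cg_T$ and $|\theta|\le Cs_T^*$. For small $\eta$, both averages of $\tilde w\tilde w^\top$ have eigenvalues in $[c,C]$. It follows that
$$D\ge c|b|^2-C|q|^2,\qquad|b|^2\ge cu^2-Cg_T^2(s_T^*)^2,\qquad|q|\le Cs_V+C(g_T+g_V)s_T^*,$$
which gives (2). ∎

*Proof of Theorem 2.* Let $f(Z_1)$ be centered and integrable, and let $\varepsilon>0$. By the ergodic theorem, $\sup_k\big(|\sum_{t=1}^kf(Z_t)|-\varepsilon k\big)$ is almost surely finite. The same holds for sums running backward from time $n$, and the law of that supremum does not depend on $n$. A sum over $T_r$ is a prefix sum plus a suffix sum, and a sum over $V_r$ is a difference of two prefix sums. Hence
$$\max_r\,(g_{T_r}+g_{V_r}+s_{T_r}+s_{V_r})=o_P(1).\tag{4}$$
By Proposition 1, every $\alpha\not\supseteq\alpha^*$ loses to $\alpha^*$ with probability tending to one. Fix now $\alpha\supsetneq\alpha^*$.

*Sufficiency.* If $m/n\to0$, then $N/n=o(L)$, because $h/m\to\infty$ along any subsequence on which $N/n$ is bounded below. Hypothesis 2 and (1) give
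$$\mathbb E\sum_rs_{V_r}^2\le CN/n,\qquad\mathbb E\sum_r(s_{T_r}^*)^2\le CL.$$
With (2) and (4), this yields $\sum_rD_r\ge cU-o_P(L)$. It remains to show that $U/L$ is bounded away from zero in probability.

Fix $\varepsilon\in(0,1/2)$. Call a split *lopsided* if its shorter training piece has length at most $\varepsilon^4m$. All outer splits and at least $\varepsilon^4m$ inner splits are lopsided. If split $r$ is given weight $1/m_r$, the lopsided splits therefore have total weight at least $\varepsilon^4L$.

Consider a lopsided split. By Chebyshev's inequality, the sum of $\xi$ over the shorter piece exceeds $\varepsilon\sqrt{m_r}$ in absolute value with probability at most $C\varepsilon^2$. The longer piece has length at least $m_r/2\ge m/2$. By Hypothesis 3, its sum is at most $2\varepsilon\sqrt{m_r}$ in absolute value with probability at most $C\varepsilon+o(1)$, uniformly in $r$. Thus
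$$\mathbb P(m_ru_r^2\le\varepsilon^2)\le C\varepsilon+o(1).$$
By Markov's inequality, with probability at least $1-2C\varepsilon-o(1)$, the splits with $m_ru_r^2>\varepsilon^2$ carry at least half of the lopsided weight. In that case $U\ge\varepsilon^6L/2$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves sufficiency.

*Necessity.* If $m/n\not\to0$, pass to a subsequence along which $m/n$ has a positive limit, $h/n$ converges, and $n_v/n\to\nu\in(0,1)$. Normalize $w$ so that $\mathbb E[ww^\top]=I$, which does not change $D_r$. Hypothesis 3 gives $\max_r(s_{T_r}+s_{V_r})=O_P(n^{-1/2})$. By (3) and (4),
$$\sum_rD_r=\sum_r\Big(|\langle we\rangle_{T_r}|^2-2\langle we\rangle_{T_r}^\top\langle we\rangle_{V_r}\Big)+o_P(1).$$
This converges in law to
$$G(W)=\int_0^{1-\nu}\big(|W[T_s]|^2-2W[T_s]^\top W[V_s]\big)\,ds.$$
Here $W$ is a nondegenerate Brownian motion, $T_s,V_s\subset[0,1]$ are the rescaled splits, and $W[I]$ is the increment of $W$ over $I$ divided by the length of $I$.

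These lengths are bounded below, so $G$ is continuous for the uniform norm. On a linear path $s\mapsto sa$ with $a\ne0$, it equals $-(1-\nu)|a|^2<0$. Brownian motion has full support, so $\mathbb P(G(W)<0)>0$. The portmanteau theorem gives $\liminf\mathbb P(\sum_rD_r<0)>0$ along the subsequence. ∎

**Discussion.** Three points clarify the scope of Theorem 2.

- **Mixing case.** Suppose $\mathbb E|x_te_t|^{2+\epsilon}<\infty$ and the strong mixing coefficients, raised to the power $\epsilon/(2+\epsilon)$, are summable. Then Hypotheses 2 and 3 hold as soon as $\Omega$ is nonsingular [10].
- **Role of the gap.** The gap need not grow with $n$. Even $h=0$ gives consistency under serial correlation.
- **Singular case.** Nonsingularity of $\Omega$ cannot be dropped, even when the gap makes training and validation data exactly independent. This is the next result, proved in Appendix A.

**Proposition 2.** *There is a bounded process with $\Sigma=I$ and $\varphi(2)=0$, and a family of two models, such that $\liminf\mathbb P(\mathcal E)>0$ whenever $m\to\infty$, $m=o(n)$ and $h=o(m)$.*

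## 4 Finite Samples: the Trade-Off between Tuning and Confidence

We now ask how reliable the rule is and how many models it can compare. The dimension $p$ is arbitrary and may exceed $n$.

### 4.1 Hypotheses and error bounds

Fix $\kappa\in(0,1)$, an integer $d$ and a summable sequence $\bar\varphi$. Constants depend only on these. Let $\Omega=\sum_{k\in\mathbb Z}\mathbb E[x_0e_0e_kx_k^\top]$. We assume:

1. $\|x_t\|_\infty\le1$, $|e_t|\le1$ and $\varphi\le\bar\varphi$;
2. $|\beta_j|\ge\kappa$ for $j\in\alpha^*$;
3. every $\alpha\in\mathcal M$ has $|\alpha|\le d$, and $\Sigma_J,\Omega_J\succeq\kappa I$ for $J=\alpha\cup\alpha^*$;
4. $n_v\ge\kappa n$ and $m\ge\log^2n$.

**Theorem 3 (Upper bound).** *There is $c>0$ such that, for every $\delta\le1/2$, we have $\mathbb P(\mathcal E)\le\delta$ whenever*
$$\log^2\frac{|\mathcal M|}\delta\le c\,L^2\min\Big\{\frac nN,\ \frac m{\log(1/\delta)}\Big\}.\tag{5}$$

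Up to the constant, this condition is necessary, already for independent data. In the *sign model*, $x_t=(1,w_t^1,\dots,w_t^{M})$ and $y_t=1+e_t$, where all the $w_t^j$ and $e_t$ are independent uniform signs. The $M+1$ candidates are the intercept alone and the intercept with one $w^j$. Hypotheses 1–3 hold with $d=2$.

**Theorem 4 (Lower bound).** *There are $C_0,\delta_0>0$, depending only on $\kappa$, with the following property. In the sign model with $M\ge1$, $n_v\ge\kappa n$, $m\ge C_0\log^2n$ and $\delta\le\delta_0$, we have $\mathbb P(\mathcal E)>\delta$ whenever*
$$\log^2\frac{|\mathcal M|}\delta\ge C_0\,L^2\min\Big\{\frac nN,\ \frac m{\log(1/\delta)}\Big\}.\tag{6}$$

Theorem 4 is proved in Appendix B. Theorem 3 requires an exponential bound on the lower tail of $U$.

### 4.2 Small-ball inequality

As is classical for small deviations of random walks [11], we cut time into blocks, each of which has a constant chance of forcing a fluctuation. We discard a third of each block to decouple these chances, following the blocking method of Bernstein and Yu [12]. The block length must vary with the training size.

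**Proposition 3.** *There is $c_1>0$ such that, if $\alpha\supsetneq\alpha^*$, $m\le n/3$, and $K$ is an integer with $1\le K\le c_1m$, then*
$$\mathbb P(U\le c_1L/K)\le\exp(-c_1KL).$$

*Proof.* For $1\le\ell\le m+h$, let $F_\ell$ be the sum of $\xi$ over the training set whose suffix has length $\ell$. The prefix of this set has length $(m-\ell)_+$, so
$$U\ge\sum_\ell F_\ell^2/\max(\ell,m)^2.$$
Consider the scales $I_0=(0,m]$ and $I_j=(2^{j-1}m,2^jm]$ for $1\le j\le\lfloor\log_2(1+h/m)\rfloor$. There are at least $L/2$ of them. In $I_j$ place $K$ disjoint blocks $(a,a+3k]$, with $k=\lfloor2^{j-1}m/(3K)\rfloor$. Taking $c_1$ small makes every such $k$ larger than any required constant.

Fix a block. For $a<\ell\le a+k$,
$$F_{\ell+k}-F_\ell=B_\ell-B'_\ell,\qquad B_\ell=\sum_{i=\ell+1}^{\ell+k}\xi_{n+1-i},$$
where $B'_\ell$ is a function of $Z_1,\dots,Z_m$. View $B$ and $B'$ as vectors in $\mathbb R^k$.

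The variable $\xi$ is a linear combination of the coordinates of $x_Je$, with a coefficient vector of norm between $1$ and $C$. Its long-run variance is therefore at least $\kappa$, and its autocovariances are bounded by $C\bar\varphi$. Hence $\mathbb E|B|^2\ge ck^2$ for large $k$. Theorem 1 gives $\mathbb E|B|^4\le Ck^4$. For every deterministic $b'\in\mathbb R^k$ we obtain
$$\mathbb E|B-b'|^2\ge ck^2+|b'|^2,\qquad\mathbb E|B-b'|^4\le C\big(\mathbb E|B-b'|^2\big)^2.$$
By the Paley–Zygmund inequality, $\mathbb P(|B-b'|^2\ge c_2k^2)\ge2c_2$ for a constant $c_2>0$.

Call the block *successful* if $|B-B'|^2\ge c_2k^2$. Condition on the process up to time $n-a-3k$. This time is at least $n-m-h\ge m$, because $m\le n/3$. The conditioning thus determines $B'$ and the outcomes of all blocks with larger $a$. The vector $B$ involves only times after $n-a-2k$. So the conditional probability of success is at least $2c_2-\varphi(k)\ge c_2$.

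The number of successes therefore dominates a binomial variable with at least $KL/2$ trials and parameter $c_2$. It is at least $c_2KL/4$, except with probability $\exp(-c_2KL/16)$. A successful block in $I_j$ satisfies
$$\sum_{a<\ell\le a+2k}F_\ell^2\ge\tfrac12|B-B'|^2\ge\tfrac12c_2k^2,$$
and so contributes at least $ck^2/(2^jm)^2\ge c/K^2$ to $U$. Summing over the successful blocks proves the claim. ∎

### 4.3 Error Analysis

*Proof of Theorem 3.* Put $\sigma=\log(20|\mathcal M|/\delta)$ and $\tau=\log(20/\delta)$, so that $3\le\tau\le\sigma$. Condition (5) gives
$$\sigma^2\le\varepsilon^2L^2\min\{n/N,\ m/\tau\},\tag{7}$$
where $\varepsilon$ can be made arbitrarily small through $c$. Since $L\le C\sqrt m$, we have $\sigma\le C\varepsilon m$. Also $m\le n/3$, since otherwise $L^2n/N$ is bounded and (7) fails.

Fix $\alpha\ne\alpha^*$. By Theorem 1, the hypothesis of Proposition 1 holds for all $r$ except with probability
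$$C\sum_r(e^{-cm_r}+e^{-cn_v})\le Ce^{-c'm}\le e^{-\sigma}.$$
This settles the case $\alpha\not\supseteq\alpha^*$, so let $\alpha\supsetneq\alpha^*$.

Theorem 1 also bounds the $L^k$ norms of $g_I$, $s_I$ and $s_I^*$ by $C\sqrt{k/|I|}$ for $k\ge1$. Combine this with Minkowski's inequality, (1), and the bound $\mathbb P(X>e\|X\|_k)\le e^{-k}$. We obtain
$$\sum_rs_{V_r}^2\le\frac{CN\sigma}n,\qquad\sum_r(g_{T_r}^4+g_{V_r}^4)\le\frac{C\sigma^2}m,\qquad\sum_r(s_{T_r}^*)^4\le\frac{C\tau^2}m.$$
The first two bounds each fail with probability at most $e^{-\sigma}$. The third fails with probability at most $e^{-\tau}$, and it does not depend on $\alpha$.

Proposition 3 with $K=\lceil\sigma/(c_1L)\rceil$ gives $U\ge c\min\{L,L^2/\sigma\}$, except with probability $e^{-\sigma}$. Summing (2) and using the Cauchy–Schwarz inequality,
$$\sum_rD_r\ge c\min\Big\{L,\frac{L^2}\sigma\Big\}-C\Big(\frac{N\sigma}n+\frac{\sigma\tau}m\Big).$$
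By (7), each of $N\sigma/n$ and $\sigma\tau/m$ is at most $\varepsilon^2L^2/\sigma$. Each is also at most $\varepsilon L$, because $N\le n$ and $\tau\le m$. The right side is thus positive for small $\varepsilon$. Over all $\alpha$, the failure probability is at most $4|\mathcal M|e^{-\sigma}+e^{-\tau}\le\delta$. ∎

Theorems 3 and 4 have the following consequences for the worst-case error, over the tunings they cover.

- **Bounded number of models.** Let $R=\min\{L\sqrt{n/N},\,(L^2m)^{1/3}\}$. When $R\to\infty$, the error probability is $\exp(-\Theta(R))$. Since $R^5\le L^4nm/N\le Cn$, the best rate is $\exp(-\Theta(n^{1/5}))$. It is attained for $m\asymp n^{3/5}$ and $h=O(m)$.
- **Many models.** At a fixed small $\delta$, the threshold for $\log|\mathcal M|$ has order $L\sqrt{\min\{n/N,m\}}$ when this quantity diverges. Its maximum has order $n^{1/4}$, attained for $m\asymp\sqrt n$ and $h=O(m)$.
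- **Proportional gap.** If $h\sim\gamma n$ and $m\asymp n^a$, with $0<\gamma<1/2$ and $0<a<1$, then $R\asymp\log n$. The rule is consistent, but its error probability is $n^{-\Theta(1)}$ and it can compare only polynomially many models.

## 5 Circular hv-block cross-validation

Theorem 4 holds for independent data, so the slow rates are caused by the position of the training sets. They improve when the blocks wrap around the end of the sample, as in the circular bootstrap of Politis and Romano [13]. Training and validation points remain more than $h$ steps apart.

> **Algorithm 1** Circular hv-block cross-validation
>
> 1. For $r=0,\dots,n-1$, with indices modulo $n$, set $V_r=\{r+1,\dots,r+n_v\}$ and $T_r=\{r+n_v+h+1,\dots,r+n_v+h+m\}$.
> 2. For each $\alpha\in\mathcal M$ and each $r$, compute a least squares fit $\hat\beta_{\alpha,r}$ on $T_r$.
> 3. Return a minimizer of $\sum_r\langle(y-x^\top\hat\beta_{\alpha,r})^2\rangle_{V_r}$.

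**Theorem 5.** *Under the hypotheses of Section 4.1, there is $c>0$ such that Algorithm 1 errs with probability at most $\delta\le1/2$ whenever $\log(|\mathcal M|/\delta)\le c\min\{m,n/m\}$.*

*Proof.* Let $\sigma=\log(20|\mathcal M|/\delta)\le\varepsilon\min\{m,n/m\}$, and fix a constant $\eta'\le\eta$. For a given $\alpha$, all the quantities $g_{T_r},g_{V_r},s_{T_r},s_{V_r}$ are at most $\eta'$, except with probability $Cn\exp(-c\eta'^2m)$. This is at most $e^{-\sigma}$ for small $\varepsilon$, since $\log n\le\sqrt m$. By Proposition 1, only $\alpha\supsetneq\alpha^*$ remains.

Cut the sample into $\lfloor n/(3m)\rfloor$ blocks of length $3m$ and discard the first third of each. The rest of a block contains $m$ consecutive training sets. Their sums of $\xi$ form a vector $B$ as in Proposition 3, with $k=m$ and $B'=0$. A successful block now contributes a constant to $U$. Hence $U\ge cn/m$, except with probability $e^{-cn/m}\le e^{-\sigma}$.

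As before, $\sum_rs_{V_r}^2\le C\sigma$ except with probability $e^{-\sigma}$. For the remaining term we use the following result of [14]. If $\mathbb E\exp(a^\top X)\le\exp(C|a|^2)$ for all $a$, then for any matrix $H$ and any $\sigma>0$,
$$|HX|^2\le C'\big(\|H\|_F^2+\|H\|^2\sigma\big)$$
with probability at least $1-e^{-\sigma}$. By Theorem 1, this applies to each coordinate of $(z_te_t)_{t\le n}$. The circular averaging matrix has $\|H\|_F^2=n/m$ and $\|H\|=1$. So $\sum_r(s^*_{T_r})^2\le C(n/m+\sigma)$, except with probability $e^{-\sigma}$.

Summing (2) gives
$$\sum_rD_r\ge cn/m-C\sigma-C\eta'^2(n/m+\sigma).$$
This is positive once $\eta'$, and then $\varepsilon$, are small. A union bound over $\alpha$ concludes the proof. ∎

With $m\asymp\sqrt n$, Algorithm 1 compares $\exp(c\sqrt n)$ models with error probability $\exp(-c\sqrt n)$. This holds for every admissible gap, including one proportional to $n$.

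## 6 Conclusion

Racine's consistency claim is true under an invariance principle with nonsingular covariance, and can fail when that covariance is singular. The condition on the training size is the same as for Shao's balanced splits. For bounded $\varphi$-mixing data, condition (5) describes the reliability of the rule up to constants, and wrapping the blocks around the sample gives a strictly better rate. Questions left open include validation blocks of length $o(n)$, long-memory data, and the exact constants in the exponents.

## A Proof of Proposition 2

Both appendices compare the intercept alone with the intercept plus one centered sign variable $w$. Write $\xi=we$, $\bar w_r=\langle w\rangle_{T_r}$ and $\bar e_r=\langle e\rangle_{T_r}$. When $|\bar w_r|<1$, formula (3) becomes
$$D_r=\frac{1-2\bar w_r\langle w\rangle_{V_r}+\bar w_r^2}{(1-\bar w_r^2)^2}\,\tilde b_r^2-\frac{2\tilde b_rq_r}{1-\bar w_r^2},\tag{8}$$
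where
$$\tilde b_r=u_r-\bar w_r\bar e_r,\qquad q_r=\langle\xi\rangle_{V_r}-\bar w_r\langle e\rangle_{V_r}-\bar e_r\langle w\rangle_{V_r}+\bar w_r\bar e_r.$$

Let the $w_t$ be uniform signs and the $\zeta_t$ be Bernoulli$(0.1)$ variables, all independent. Put
$$x_t=(1,w_t),\qquad e_t=w_t(\zeta_t-\zeta_{t-1}),\qquad y_t=1+e_t.$$
Then $\Sigma=I$, $\mathbb E[x_te_t]=0$ and $\varphi(2)=0$.

The sums of $\xi_t=\zeta_t-\zeta_{t-1}$ telescope. For the inner split whose prefix has length $a$,
$$mu_r=\Delta_a:=\zeta_n-\zeta_0+\zeta_a-\zeta_{n-m+a}.$$
Put $\omega_a=m\bar w_r\bar e_r$. The pairs $(w_t,e_t)$ are bounded, one-dependent martingale differences with covariance $\mathrm{diag}(1,0.18)$. Uniformly in $r$, their training averages are $O_P(m^{-1/2})$, their validation averages are $O_P(n^{-1/2})$, and $\langle\xi\rangle_{V_r}=O(1/n)$.

Consequently $m\tilde b_r=\Delta_a-\omega_a$ and $mq_r=\omega_a+o_P(1)$ on the inner splits. The $2h=o(m)$ outer splits satisfy $m^2D_r=O_P(1)$ uniformly. Hence
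$$m\sum_rD_r=\frac1m\sum_{a=0}^m(\Delta_a-\omega_a)(\Delta_a-3\omega_a)+o_P(1).$$
On the event $\{\zeta_0=0,\ \zeta_n=1\}$, the averages of $\Delta_a$ and $\Delta_a^2$ tend in probability to $1$ and $1.18$.

The rescaled partial sums of $(w_t,e_t)$ over the first and the last $m$ times converge to two independent nondegenerate planar Brownian motions. These are independent of $(\zeta_0,\zeta_n)$, which affects only two terms. With positive probability, both motions stay close to the linear path with slope $\sqrt{2/3}$ in each coordinate. Then every $\omega_a$ is close to $2/3$, and the average above is close to $1.18-8/3+4/3<0$. Thus $\liminf\mathbb P(\sum_rD_r<0)>0$. ∎

## B Proof of Theorem 4

We construct a law $Q$ for $e$ and one column $w$ under which the larger model wins, and then bound its relative entropy. This is the control approach to large deviations [15].

Let $A$ be a large constant, fixed below. Constants $C$ depend only on $\kappa$ and not on $A$, and $C_0$ is chosen after $A$. Put
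$$\tau=\min\Big\{\frac{\log(1/\delta)}{16},\frac m{A^2}\Big\},\qquad K=\sqrt{\min\{n/N,\ m/\tau\}},\qquad\Lambda=AKL.$$
For small $\delta_0$ and large $C_0$ we have $A^2\le\tau\le m/A^2$ and $K\ge1$. Moreover $\Lambda/m\le L/\sqrt m$ is as small as we wish.

**The tilted law.** The *depth* of time $t$ is $i=\min(t,n+1-t)$. Call $t$ a *tip* if $i\le m$. Put $\rho_r=m/m_r$. We define drifts $\theta,\theta',f_t$ and targets $\psi_r$ in two cases.

*Case 1: $K^2=n/N$.* Let $\theta=\theta'=0$, and $f_t=\psi_r=\sqrt{AL/(KN)}$ for all $t$ and $r$.

*Case 2: $K^2=m/\tau<n/N$.* Let $\theta=\sqrt{\Lambda/m}$, $\theta'=\sqrt{\tau/m}$ and $\psi_r=\theta\theta'\rho_r^2$. Set
$$f_t=\begin{cases}\theta\theta'&i\le m,\\-2\theta\theta'm^2/(i(i-1))&m<i\le m+h,\\0&i>m+h.\end{cases}$$
In this case $m/n\le N/n<\tau/m\le A^{-2}$, so $m\le n_v$ for large $A$. Every $T_r$ contains exactly $m$ tips, and telescoping gives
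$$\theta\theta'\rho_r+\langle f\rangle_{T_r}=2\psi_r,\qquad\sum_t|f_t|\le6\theta\theta'm.\tag{9}$$

In both cases $\Psi=\sum_r\psi_r^2$ satisfies
$$AL/K\le\Psi\le4AL/K,\qquad\sum_{t\in T_r}f_t^2\le C\Psi,\qquad\sum_tf_t^2\le C\Lambda.\tag{10}$$

Suppose first that $m\le n_v$, so that the first and the last $m+h$ times are disjoint. Under $Q$, the $e_t$ are independent signs with mean $\theta'\mathbf 1_{\rm tip}(t)$. Given $e$, generate the signs $w_t$ from each end inward up to depth $m+h$, and then at the remaining times. Write
$$\chi_t=\xi_t-\theta e_t\mathbf 1_{\rm tip}(t)-f_t,$$
and, separately for each end, let $Y_i$ be the sum of $\chi_t$ over its first $i$ times. The conditional mean of $w_t$ at depth $i$ is
$$\theta\mathbf 1_{\rm tip}(t)+e_t\big(f_t-\lambda_i\operatorname{sign}Y_{i-1}\big),\qquad\lambda_i=\sqrt{K/\max(i,m)}.\tag{11}$$
The feedback term $\lambda_i\operatorname{sign}Y_{i-1}$ is omitted for $i>m+h$. If $m>n_v$, we are in Case 1 with $K\le\kappa^{-1/2}$, and we omit the feedback everywhere.

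Each term of (11) is $O(\sqrt{\Lambda/m})$, so these are valid means. By (10) and $\sum_{i\le m+h}\lambda_i^2\le KL$, their squares always sum to at most $C\Lambda$. A sign with mean $a$ has relative entropy at most $a^2$ with respect to a uniform sign. The chain rule therefore gives
$$\mathrm D(Q_e\|\mathbb P_e)\le2\tau,\qquad\mathrm D(Q_{w|e}\|\mathbb P_w)\le C\Lambda\quad\text{for every }e,\tag{12}$$
where $\mathrm D$ denotes relative entropy.

**Effect of the feedback.** All moments below are taken under $Q$. The increment $Y_i-Y_{i-1}$ is bounded by $2$ and has conditional mean $-\lambda_i\operatorname{sign}Y_{i-1}$. Put $G_i(y)=\cosh(\lambda_iy/8)$. Taylor's formula and $|\sinh|\ge\cosh-1$ give
$$\mathbb E[G_i(Y_i)\mid\text{past}]\le(1-\lambda_i^2/16)\,G_i(Y_{i-1})+\lambda_i^2/8.$$
Since $\lambda_i$ is nonincreasing, induction yields $\mathbb EG_i(Y_i)\le2$, and so $\mathbb EY_i^2\le128/\lambda_i^2$.

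A sum of $\chi$ over $T_r$ consists of at most two values of $Y$. A sum over $V_r$ consists of at most four such values, up to sign, and a martingale with bounded increments. Hence
$$\mathbb E\langle\chi\rangle_{T_r}^2\le\frac C{Km_r},\qquad\mathbb E\langle\chi\rangle_{V_r}^2\le\frac Cn.\tag{13}$$
These bounds also hold when $m>n_v$, since then $K$ is bounded and the $\chi_t$ are martingale differences.

**The larger model wins under $Q$.** We claim that
$$\mathbb E\sum_r\big[(\tilde b_r-\psi_r)^2+(q_r-\psi_r)^2\big]\le C\Psi/A.\tag{14}$$
Let $\Lambda'=1$ in Case 1 and $\Lambda'=\tau$ in Case 2. Split each average into its martingale and predictable parts, and apply Azuma's inequality to the first and Cauchy–Schwarz to the second. For every set $I$ of times this gives
$$\|\langle w\rangle_I\|_4^2\le C\Lambda/|I|,\qquad\|\langle e\rangle_I\|_4^2\le C\Lambda'/|I|.\tag{15}$$
Substitute $\xi_t=\chi_t+\theta e_t\mathbf 1_{\rm tip}(t)+f_t$ into $\tilde b_r$ and $q_r$. We bound the mean squares of the resulting error terms, summed over $r$, using (1).

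1. By (13), the terms in $\chi$ contribute at most $C(L/K+N/n)\le CL/K\le C\Psi/A$.
2. By (15), the products $\bar w_r\langle e\rangle_{V_r}$ and $\bar e_r\langle w\rangle_{V_r}$ contribute at most $C\Lambda\Lambda'L/n\le C\Psi K^2\Lambda'L/n$. The factor $K^2\Lambda'L/n$ is $L/N\le1/m$ in Case 1, and $mL/n\le N/n\le A^{-2}$ in Case 2.
3. In Case 1 the only other error is $\bar w_r\bar e_r$. It contributes at most $C\Lambda/m\le C\Psi K^2/m\le C\Psi/\tau$.

In Case 2, by (9), three errors remain.

4. The difference $\theta\langle e\mathbf 1_{\rm tip}\rangle_{T_r}-\theta\theta'\rho_r$ has mean square at most $\theta^2m/m_r^2$. It contributes at most $4\theta^2\le4\Psi/\tau$.
5. The average $\langle\theta e\mathbf 1_{\rm tip}+f\rangle_{V_r}$ has mean square at most $C(\theta\theta'm/n)^2+C/n$. It contributes at most $C\Psi m/n+CN/n$.
6. The last error is $\bar w_r\bar e_r-\psi_r=(\bar w_r-\theta\rho_r)\bar e_r+\theta\rho_r(\bar e_r-\theta'\rho_r)$. The average of $\lambda_i$ over $T_r$ is at most $2\sqrt{K/m_r}$. By (10), that of $|f_t|$ is at most $C\sqrt{\Psi/m_r}$. Thus
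$$\|\bar w_r-\theta\rho_r\|_4^2\le C(K+\Psi)/m_r,\qquad\|\bar e_r-\theta'\rho_r\|_4^2\le C/m_r.$$
This error contributes at most $C[(K+\Psi)\tau/m+\theta^2]$, where $K\tau/m=1/K\le\Psi/A$.

Each contribution is at most $C\Psi/A$, which proves (14).

The predictable part of $\bar w_r$ is $O(\sqrt{\Lambda/m})$. By Azuma's inequality, $\max_r|\bar w_r|\le1/10$ except with probability $Ce^{-cm}$. On that event (8) gives
$$D_r\le\frac{\tfrac54\tilde b_r^2-2\tilde b_rq_r}{1-\bar w_r^2}\le-\tfrac12\psi_r^2+C\big[(\tilde b_r-\psi_r)^2+(q_r-\psi_r)^2\big].$$
By (14) and Markov's inequality, we can fix $A$, and then take $C_0$ large, so that $Q(\sum_rD_r<0)\ge3/4$.

**Return to the sign model.** For any two laws and any event $E$,
$$\mathrm D(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2.$$
So $Q(E)\ge1/2$ implies $P(E)\ge\frac14e^{-2\mathrm D(Q\|P)}$.

Let $\mathcal G$ be the set of sequences $e$ with $Q(\sum_rD_r<0\mid e)\ge1/2$. Then $Q_e(\mathcal G)\ge1/2$, and (12) gives $\mathbb P(e\in\mathcal G)\ge\frac14e^{-4\tau}$. Given $e\in\mathcal G$, the $M$ columns independently beat $\alpha^*$, each with probability at least $\frac14e^{-C\Lambda}$, again by (12). Therefore
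$$\mathbb P(\mathcal E)\ge\tfrac1{32}\,e^{-4\tau}\min\{1,\ Me^{-C\Lambda}\}.$$

For large $C_0$ we have $C\Lambda\le\frac14\log(M/\delta)$. If $\tau=\log(1/\delta)/16$, this follows from (6). If $\tau=m/A^2$, it follows from $\Lambda\le A^2L$ and $\log(1/\delta)\ge16m/A^2$, since $L/m$ is arbitrarily small. As $e^{-4\tau}\ge\delta^{1/4}$, we conclude that $\mathbb P(\mathcal E)\ge\sqrt\delta/32$. This exceeds $\delta$ once $\delta_0<2^{-10}$. ∎
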